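# Learning Influence Adoption in Bounded-Width Networks: Tight Bounds for Halfspaces, Balls and Planar Convex Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many nodes must be sampled to learn who has adopted an influence that travels only through susceptible nodes. Conitzer, Panigrahi, and Zhang (2022) showed that this number can grow like $\log n$ in an $n$-node network, even when every susceptibility concept induces a sub-network of bounded width. Their example uses a concept class built for the purpose. We determine, up to constant factors, how far their bound can be improved for standard geometric classes.

Fix a width bound of at least 6 and a small constant error rate and failure probability. Let features be integer vectors with $C\log n$ bits per coordinate, for a large enough constant $C$. If the susceptible nodes are those in an unknown Euclidean ball, the worst-case sample complexity is $\Theta(1)$ in dimension one, $\Theta(\sqrt{\log n})$ in dimension two, and $\Theta(\log n)$ in every fixed higher dimension. For halfspaces in dimension $2\le d\le n/8$, learning needs $\Omega(d\log(n/d))$ samples already at width 2 with one known source. With unrestricted real features, the dependence on $n$ can be removed for the scaled translates of a planar convex body if and only if the body is a polygon.

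## 1 Introduction

Whether a person catches a disease, or passes on a rumor, often depends on a few measurable traits in a simple way. A disease may affect everyone whose weighted risk score exceeds a threshold. A rumor may interest everyone whose tastes are close to some profile. In the first case the susceptible people occupy a halfspace of the feature space, and in the second they occupy a ball. An observer who knows the network and the features, but not the region, would like to test a few random individuals and predict the state of the rest.

Conitzer, Panigrahi, and Zhang (2022) formulated this task as *learning influence adoption in heterogeneous networks*. Under *symptomatic spread*, where only susceptible nodes transmit, they proved that $O(d_s\log n+\min(\rho,d_g\log n))$ samples suffice for constant error. Here $d_s$ and $d_g$ are the VC dimensions of the susceptibility class and of the class of possible source sets. The *maximum width* $\rho$ of an undirected network is the largest number of components that a susceptibility concept can induce.

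The factor $\log n$ is what separates this model from homogeneous networks and from asymptomatic spread, where bounded width and bounded $d_s$ give bounded sample complexity. They showed that it cannot be dropped in general. Their lower bound, however, chooses the susceptibility class together with the network, so that the class contains only the concepts the construction needs. In applications the class is given, and bounded width is a much stronger hypothesis. It says, for instance, that *every* ball, of any center and radius, induces only a few components. One might hope that this is enough to remove the logarithm. We therefore ask:

*For standard susceptibility classes, how much does the size of a bounded-width network matter to the learner?*

### 1.1 Our Contributions

**Optimal sample complexity bounds.** Suppose there are at most $n$ nodes, the maximum width is at most $\rho\le n$, and feature coordinates are integers of absolute value at most $2^B$. For a small constant error rate and failure probability, and unrestricted source sets, the worst-case sample complexity is:

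- $\Theta(\rho+d\log(n/d))$ for halfspaces in $\mathbb R^d$, when $d\ge2$, $\rho\ge2$, $n\ge 8d$ and $B\ge C\log n$;
- $\Theta(\rho+d\log(n/d))$ for balls in $\mathbb R^d$, when $d\ge3$, $\rho\ge6$, $n\ge 8d$ and $B\ge C\log n$;
- $\Theta(\rho+\min(\log n,\sqrt{\rho B}))$ for discs in the plane, when $\rho\ge4$;
- $\Theta(\rho)$ for intervals on the line.

So the general bound is essentially optimal even for linear classifiers at width 2. For discs it can be improved, but at constant width and $B=\Theta(\log n)$ only to its square root. The disc bound also shows that the contributions of the network and of the features need not add: their geometric mean appears.

**A dichotomy for planar shapes.** Now let features be arbitrary real points, and let the concepts be the scaled translates of a planar convex body $K$. All these classes have VC dimension at most 3. For $\rho\ge4$, the sample complexity is $\Theta_K(\rho)$ if $K$ is a polygon and $\Theta_K(\rho+\log n)$ otherwise.

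**Scope.** The upper bounds hold for directed networks, and the lower bounds use undirected ones. Apart from the additive term $\rho$, the lower bounds hold with a single source known to the learner. All bounds are worst-case over networks and feature assignments, and they concern samples rather than running time.

### 1.2 Further Related Work

**Influence propagation.** Conitzer, Panigrahi, and Zhang (2020) showed that width governs learning in homogeneous networks. The closest result to ours is Theorem 10 of their 2022 paper, discussed above. Its proof treats $d_s=1$ at width 2 and then takes $d_s$ copies. Other work learns the network or its influence function from many propagation outcomes (Narasimhan, Parkes, and Singer 2015; Chistikov et al. 2026), whereas we learn one outcome in a known network.

**Learning theory.** Sabato and Tishby (2012) proved an $\Omega(d\log r)$ lower bound for learning halfspaces from bags of $r$ points, each bag labeled by the OR of its points. A bag resembles a bundle of parallel relay nodes, but their construction gives no control of the width, which is our main difficulty. We borrow their use of orthogonal subspaces to gain the factor $d$. Our bound for intervals uses the closure idea of Helmbold, Sloan, and Warmuth (1990). Kranakis et al. (1997) and Munaro (2016) studied the VC dimension of connected subgraphs without features.

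**Geometry.** Width 1 for halfspaces is a graph analogue of the two-piece property of Banchoff (1971). Replacing a range by a few canonical ones is a familiar technique from the theory of $\varepsilon$-nets; see Matoušek, Seidel, and Welzl (1990). Our canonical ranges must also lie inside the original range, and this requirement produces the square root.

## 2 Preliminaries

### 2.1 Tools from Learning Theory

We write $\mathrm{VC}(\mathcal F)$ for the VC dimension of a set family. The *trace* of a set $h$ on $S$ is $h\cap S$.

**Theorem 1** (Blumer et al. 1989; Ehrenfeucht et al. 1989; Hanneke 2016)**.** *Let $\mathcal F$ be a class of at least three concepts on a finite domain, and let $0<\varepsilon,\delta\le 1/100$. The optimal number of samples for learning $\mathcal F$ in the realizable case, with error rate $\varepsilon$ and failure probability $\delta$, is $\Theta((\mathrm{VC}(\mathcal F)+\log(1/\delta))/\varepsilon)$.*

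**Lemma 2** (Sauer 1972)**.** *If $\mathrm{VC}(\mathcal F)\le D$ and $|S|\ge D\ge1$, then $\mathcal F$ has at most $(e|S|/D)^D$ traces on $S$.*

**Lemma 3** (Conitzer, Panigrahi, and Zhang 2022, Lemma 9)**.** *If $\mathcal F_1,\dots,\mathcal F_J$ each have VC dimension at most $D$, then $\mathrm{VC}(\bigcup_j\mathcal F_j)=O(D+\log J)$.*

Halfspaces and balls are always closed. In $\mathbb R^d$ both classes have VC dimension $d+1$. On a finite set, every trace of a halfspace is also the trace of a ball: enlarge the halfspace slightly and approximate it by a large ball.

### 2.2 Learning Influence Adoption in Networks

**The propagation model.** Each node $v$ of a directed network $G=(V,E)$ has a *position* $x(v)\in\mathbb R^d$, and nodes may share a position. A susceptibility concept $h\in\mathcal H_s$ is a subset of $\mathbb R^d$. We write $v\in h$ for $x(v)\in h$, and $G[h]$ for the sub-network induced by these nodes. Given a set of sources, called *generators*, a node adopts the influence if it is reachable in $G[h]$ from a generator in $h$.

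Unless we say otherwise, any set of nodes may be the generators. In the original formalism, this means that a node's features include a name that susceptibility ignores. The class of possible adoption patterns is denoted by $\mathcal H_a$.

**Definition 4** (Maximum Width)**.** The *width* of a network is the largest size of a set of nodes none of which reaches another. The *maximum width* of an instance is the largest width of $G[h]$ over $h\in\mathcal H_s$.

**The learning problem.** The learner knows the network, the positions and the hypothesis classes. It receives nodes drawn independently from an unknown distribution, labeled by an unknown member of $\mathcal H_a$, and must predict the label of a fresh node. By Theorem 1, it suffices to determine the following quantity.

**Definition 5.** For positive integers $\rho\le n$ and $B$, let $D(n,\rho,B)$ be the maximum of $\mathrm{VC}(\mathcal H_a)$ over instances with at most $n$ nodes, maximum width at most $\rho$, and integer coordinates of absolute value at most $2^B$. We write $B=\infty$ when arbitrary real positions are allowed. The class $\mathcal H_s$ will be clear from context.

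**Theorem 6** (Conitzer, Panigrahi, and Zhang 2022)**.** *Suppose $\mathrm{VC}(\mathcal H_s)\le d_s$ with $1\le d_s\le n$, and some concept contains the origin. Then*
$$\rho\le D(n,\rho,B)=O\big(\rho+d_s\log(en/d_s)\big).$$

This is the form given by the proof of their Theorem 7. The patterns for one fixed $h$ have VC dimension at most $\rho$, and Lemmas 2 and 3 combine them. For the lower bound, place $\rho$ isolated nodes at the origin.

## 3 Learning under Halfspace and Ball Susceptibility

We begin with the classes for which Theorem 6 cannot be improved.

**Theorem 7.** *There is an absolute constant $C$ such that, for $n\ge8d$ and $B\ge C\log n$,*
$$D(n,\rho,B)=\Theta\big(\rho+d\log(n/d)\big)$$
*in each of the following cases:*

1. *halfspaces in $\mathbb R^d$, with $d\ge2$ and $2\le\rho\le n$;*
2. *balls in $\mathbb R^d$, with $d\ge3$ and $6\le\rho\le n$.*

*The lower bound $\Omega(d\log(n/d))$ holds on undirected networks with one known generator and maximum width at most 2 and 6, respectively.*

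Proofs appear in the appendices, and we describe the ideas here. The hard network has two cliques, one of which contains the generator. Each node to be shattered is the root of a binary search tree. The tree reads the slope of the halfspace and connects its root to one clique or the other. Positions are chosen so that, for every linear function, each internal tree node has a successor on which the function is at least as large. A susceptible node can therefore always follow successors to a clique, so the width is at most 2.

Small balls break these trees into many pieces. To prevent this, we shrink the trees and spread their nodes along one additional axis. At each height along this axis, a ball behaves like a halfspace whose offset is a quadratic function of the height. The successor argument can fail only near the roots of this quadratic, and we show that it fails for at most four nodes in the whole network.

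Width 2 is the least possible for undirected networks, since at width 1 every adoption pattern is empty or equal to the susceptible set. On the same instances, asymptomatic spread has VC dimension $O(d)$ by Theorem 12 of Conitzer, Panigrahi, and Zhang (2022). The logarithmic gap between the two modes of spread thus occurs for linear classifiers.

## 4 Learning under Disc Susceptibility

In the plane there is no spare axis, and the general bound is no longer tight.

**Theorem 8.** *For discs, $D(n,\rho,B)=O(\rho+\sqrt{\rho B})$.*

Theorem 6 pays for every trace of $\mathcal H_s$ on the whole network. The next lemma pays only for a list of smaller concepts that cover the shattered nodes. For $A\subseteq V$, say that a tuple of concepts $(g_1,\dots,g_m)$, possibly empty, *serves* $h$ if
$$V\cap g_i\subseteq V\cap h\ \text{ for all } i,\qquad\text{and}\qquad A\cap h\subseteq g_1\cup\dots\cup g_m .$$

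**Lemma 9.** *Suppose the maximum width is at most $\rho$ and $\mathcal H_a$ shatters $A$. If there are $J$ tuples, each of at most $m$ concepts, such that every concept is served by one of them, then $|A|=O(m\rho+\log J)$.*

**Corollary 10.** *Suppose $\mathcal H_s$ has VC dimension $d_s\ge1$ and is closed under nonempty pairwise intersections. Then $D(n,\rho,\infty)=O(\rho+d_s)$. This applies to intervals and to axis-parallel boxes.*

For discs, the number of tuples can be traded against their length. We shrink a disc until two points of $A$ lie on its boundary, which leaves one free parameter. Rounding that parameter to $\lambda$ significant bits determines a lens inside the disc that still contains the relevant points of $A$. These points may crowd toward the corners of the lens. One disc inscribed in the lens covers about $\lambda$ of the $O(B)$ dyadic distance scales. Lemma 9 then gives a bound of roughly $\lambda+\rho B/\lambda$, which is smallest at $\lambda=\sqrt{\rho B}$.

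This tradeoff is optimal.

**Theorem 11.** *For discs and $4\le\rho\le n$,*
$$D(n,\rho,B)=\Theta\big(\rho+\min(\log n,\sqrt{\rho B})\big).$$
*If also $\rho\le B$, the lower bound $\Omega(\min(\log n,\sqrt{\rho B}))$ holds on undirected networks with one known generator.*

The construction places $k$ cliques at geometrically increasing scales around the origin, with ratio $2^{\Theta(1+k/\rho)}$. A disc behaves like a halfplane at every scale it meets, except within a factor $2^{O(k)}$ of the smallest and the largest. Only $O(\rho)$ cliques are therefore cut off, and the coordinates need $O(k+k^2/\rho)$ bits.

On any fixed network, discs are at least as hard as halfplanes. Theorem 8 says that a network that is hard for halfplanes at low precision must be broken into many pieces by some disc.

## 5 General Convex Shapes

Let $K\subset\mathbb R^2$ be compact and convex with nonempty interior. Its *homothets* are the sets $z+\sigma K$ with $\sigma>0$. They form a class of VC dimension at most 3 (Naszódi and Taschuk 2010).

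**Theorem 12.** *Let $\mathcal H_s$ be the homothets of $K$.*

1. *If $K$ is a polygon, then $D(n,\rho,\infty)=\Theta_K(\rho)$ for $1\le\rho\le n$.*
2. *Otherwise, $D(n,\rho,\infty)=\Theta_K(\rho+\log n)$ for $4\le\rho\le n$. The lower bound $\Omega_K(\log n)$ holds on undirected networks with one known generator and maximum width at most 4.*

Locally, a polygon is bounded by at most two lines with known directions, so Lemma 9 applies with tuples of constant length. Any other body has infinitely many tangent directions, which is enough to adapt the construction of Theorem 11.

## 6 Conclusion

At bounded width, the VC dimension of the susceptibility class does not determine how the sample complexity grows with the network. The growth can be absent, logarithmic, or the square root of a logarithm, depending on the shape of the concepts and the precision of the features. Several questions remain. We have not determined the rates for discs at widths 2 and 3, or for higher-dimensional balls at widths 2 through 5. Our hard instances also choose the features together with the network. It would be interesting to know the optimal rate when the network is fixed first and the features are drawn independently from a common distribution.

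## A Constructions for the Lower Bounds

Both constructions are undirected. Each has two disjoint cliques $Z_0,Z_1$, called *hubs*, a single generator in $Z_1$, and a set of *terminals* to be shattered.

To realize a labeling of the terminals, it suffices to find a concept $h$ that contains the generator and all terminals and has two further properties:

- Every terminal is connected to a hub in $G[h]$.
- Some $0/1$ coloring of $G[h]$ is constant along edges, equals $b$ on $Z_b$, and agrees with the labeling.

A terminal is then connected to the generator exactly when its label is 1.

### A.1 The tree network

Fix integers $m,L\ge1$. Starting from $[0,1]$ at depth 0, give each interval two children, its first and last quarters, down to depth $L$. The midpoints of the $2^L$ intervals at depth $L$ are the *codes*. Fix a bijection $t\mapsto(\chi_1(t),\dots,\chi_L(t))$ from the codes to $\{0,1\}^L$.

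For each $i\in[L]$ we build a tree with one node for each interval. Every node $v$ gets a vector $y_v\in\mathbb R^2$. The root is a terminal and has vector $0$.

Put $e(s)=(1,-s)$. Consider the node of an interval $I=[a,b]$ of length $\ell$ at depth $j<L$, and let $R=160^{j+1}$. This node is adjacent to four *successors*, namely its two children and two new nodes called *exits*. Their vectors are:

| Successor | Vector |
|---|---|
| left child | $-R\,e(b-\ell/4)$ |
| right child | $R\,e(a+\ell/4)$ |
| left exit | $-R\,e(a)$ |
| right exit | $R\,e(b)$ |

The left exit belongs to the hub $Z_{\chi_i(t)}$, where $t$ is the leftmost code in $I$. The right exit is assigned likewise using the rightmost code. A node at depth $L$ belongs to $Z_{\chi_i(t)}$ for its unique code $t$. The nodes of intervals at depth less than $L$ are called *internal*, and they are the only nodes outside the hubs.

Place a copy of these $L$ trees in each of $m$ orthogonal coordinate planes of $\mathbb R^{2m}$. All copies share the same two hubs. Add the generator to $Z_1$, with vector $0$. The network has $mL$ terminals and at most $mL2^{L+2}\le m8^L$ nodes.

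Given $w\in\mathbb R^{2m}$ and an internal node with interval $[a,b]$ of length $\ell$, let $(w_1,w_2)$ be the projection of $w$ to that node's plane. Call the node *active* if $w_2>0$ and $w_1/w_2\in(a-\ell,b+\ell)$. Intervals of the same depth are at least $2\ell$ apart, so each tree has at most one active node at each depth.

**Lemma 13.** *For every $w$, each internal node $v$ has a successor $u$ with*
$$\langle w,y_u\rangle\ge16\,|\langle w,y_v\rangle|.$$
*We can take $u$ to be a child if $v$ is active, and an exit otherwise.*

*Proof.* Let $v$ have depth $j$. Put $\phi(s)=w_1-sw_2$ and $\mu=\max(|\phi(a)|,|\phi(b)|)$. Either $y_v=0$, or $y_v=\pm160^je(s)$ with $s\in\{a-2\ell,b+2\ell\}$. Since $\phi$ is affine, $|\langle w,y_v\rangle|\le5\cdot160^j\mu$. So it suffices to find $u$ with $\langle w,y_u\rangle\ge R\mu/2$.

Suppose $v$ is not active. The better exit has inner product $R\max(-\phi(a),\phi(b))$. If $w_2\le0$, then $\phi$ is nondecreasing and this equals $R\mu$. If $w_2>0$ and $t=w_1/w_2\ge b+\ell$, then
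$$\phi(b)=w_2(t-b)\ge w_2(t-a)/2=\mu/2.$$
The case $t\le a-\ell$ is symmetric.

Suppose $v$ is active, and let $t=w_1/w_2$ and $c=(a+b)/2$. The better child has inner product $Rw_2(|t-c|+\ell/4)$, while $\mu=w_2(|t-c|+\ell/2)$. □

**Lemma 14.** *Every labeling of the terminals is realized by a susceptible set of the form $\{v:\langle w,y_v\rangle\ge0\}$.*

*Proof.* In each plane, choose the code $t$ whose bits are the desired labels of that plane's terminals, and let $w$ project to $(t,1)$. The generator and the terminals are susceptible. By Lemma 13, following successors connects every terminal to a hub.

In tree $i$, color the node of $I$ by $\chi_i(t')$, where $t'$ is the code in $I$ nearest to $t$. Color hub nodes by their hub. The two rules agree at depth $L$, and the root gets color $\chi_i(t)$.

The left exit of $I=[a,b]$ is susceptible only if $t\le a$. In that case $t'$ is the leftmost code in $I$, so the colors agree. The left child is susceptible only if $t\le b-\ell/4$. In that case the code $t$ lies in the left child's interval or to the left of $I$, so parent and child have the same nearest code. The right successors are symmetric. □

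### A.2 The scale network

Let $N=2^k$, and fix a bijection $t\mapsto(\chi_1(t),\dots,\chi_k(t))$ from $[N]$ to $\{0,1\}^k$. The construction takes the following data:

- halfplanes $H_1,\dots,H_N$ whose boundaries pass through the origin;
- a finite set $P\subset\mathbb R^2\setminus\{0\}$ with a point $p^*$ that lies in every $H_t$;
- scales $r_i=M^i$ for $i\in[k]$, where $M\ge2$.

Call an ordered pair of points of $P$ *selective* if at most one $H_t$ contains both.

Besides the hubs, the network has cliques $Q_1,\dots,Q_k$. For each $i\in[k]$ and $p\in P$, place three nodes at $r_ip$, one in each of $Q_i$, $Z_0$ and $Z_1$. Terminal $i$ is the node of $Q_i$ at $r_ip^*$. The generator is the node of $Z_1$ created for $(1,p^*)$.

For each $i$ and each selective pair $(p,p')$, join the node of $Q_i$ at $r_ip$ to the node of $Z_b$ created for $(i,p')$. Here $b=\chi_i(t)$ if $H_t$ contains the pair, and $b=0$ if no $H_t$ does.

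A concept $h$ *touches* $i$ if it meets $r_iP$. It *attaches* $i$ if it contains $r_ip$ and $r_ip'$ for some selective pair.

**Lemma 15.** *The width of $G[h]$ is at most 2 plus the number of indices that $h$ touches but does not attach. If each $H_t$ contains a selective pair and has the same trace on $V$ as some concept, then the terminals are shattered.*

*Proof.* If $h$ attaches $i$, the susceptible part of $Q_i$ is connected to a hub. This gives the first claim. The halfplane $H_t$ attaches every $i$, and in $G[H_t]$ all edges leaving $Q_i$ go to $Z_{\chi_i(t)}$. Coloring $Q_i$ by $\chi_i(t)$ gives the second. □

## B Omitted Proofs from Section 3

*Proof of Theorem 7.* Theorem 6 gives the upper bound and the lower bound $\rho$. For the remaining term we use the tree network, with $m=\lfloor d/2\rfloor$ for halfspaces and $m=\lfloor(d-1)/2\rfloor$ for balls. Let $L=\lfloor\log_8(n/m)\rfloor\ge1$. There are at most $n$ nodes, and there are $mL=\Omega(d\log(n/d))$ terminals. Any unused coordinate is set to zero.

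**Halfspaces.** Put $x(v)=4^Ly_v$. These are integer vectors with $O(L)$ bits per coordinate. By Lemma 13, a halfspace that contains an internal node also contains one of its successors. Hence every component of $G[h]$ meets a hub, and the maximum width is at most 2. The terminals are shattered by Lemma 14.

**Balls.** Let $\kappa=2^{-L-2}$. Number all $mL$ trees from 0. In tree $f$, number the intervals at depth $j$ by $r=0,\dots,2^j-1$, and give the corresponding node the *height*
$$p_v=f(L+1)+j+r\kappa .$$
Each exit gets the height of the internal node that created it, and the generator gets height 0. We use three properties of these heights:

- Distinct internal nodes have heights at least $\kappa$ apart.
- Each depth of each tree occupies its own block $[z,z+1/4)$, with $z$ an integer.
- If $u$ is a child of $v$, then $3/4<p_u-p_v\le5/4-\kappa$.

Put $x(v)=(\gamma y_v,p_v)$ with $\gamma=2^{-9L-4}$. Since $|y_v|\le2^{8L}$, we have $\gamma^2|y_v|^2\le\kappa^2/16$. Multiplying all positions by $2^{11L+4}$ gives integers with $O(\log n)$ bits and does not change the traces of balls, so we analyze the unscaled positions. The sets in Lemma 14 are halfspace traces, hence ball traces, so the terminals are shattered.

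It remains to bound the width. Fix a ball $h$ in $\mathbb R^{2m+1}$. (A ball in $\mathbb R^d$ meets this subspace in a ball, a point or the empty set, and the last two cases are ball traces too.) Write its center as $(w/2,p_0)$. For some real $\Delta$,
$$v\in h\iff\gamma\langle w,y_v\rangle\ge q(p_v)+\gamma^2|y_v|^2,\qquad q(p)=(p-p_0)^2-\Delta. \tag{1}$$
Let $p_\pm=p_0\pm\sqrt{\max(\Delta,0)}$, so that $|q(p)|\ge|p-p_-|\,|p-p_+|$. Call an internal node $v$ *exceptional* if either

(a) $p_v$ is at distance less than $\kappa/2$ from $p_-$ or $p_+$, or

(b) $v$ is active and $p_+-5/4<p_v<p_++1/2$.

At most two nodes satisfy (a). The interval in (b) has length $7/4$ and meets at most two blocks, so at most two nodes satisfy (b).

Let $v\in h$ be internal and not exceptional, so that $|q(p_v)|\ge\kappa^2/4$. Let $u$ be the successor given by Lemma 13. We claim that
$$q(p_v)>0\ \Rightarrow\ q(p_u)\le13\,q(p_v),\qquad q(p_v)<0\ \Rightarrow\ q(p_u)\le-\kappa^2/4. \tag{2}$$
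If $v$ is not active, then $p_u=p_v$ and (2) holds. If $v$ is active, there are two cases.

- Suppose $p_v\ge p_++1/2$. Then $q(p_v)>0$. Passing from $p_v$ to $p_u$ multiplies each of $p-p_-$ and $p-p_+$ by at most $7/2$. As $q(p)=(p-p_-)(p-p_+)+\max(-\Delta,0)$, we get $q(p_u)\le\frac{49}4q(p_v)$.
- Suppose $p_v\le p_+-5/4$, so that $p_v+3/4<p_u\le p_+-\kappa$. The function $q$ decreases up to $p_0$ and is negative on $(p_0,p_+)$, so $q(p_v)>0$ implies $q(p_u)\le q(p_v)$. If $q(p_v)<0$, then $p_v>p_-$, and hence $q(p_u)\le-3\kappa/4\le-\kappa^2/4$.

This proves (2). If $q(p_v)>0$, then (1), (2) and Lemma 13 give
$$\gamma\langle w,y_u\rangle\ge16\,q(p_v)\ge q(p_u)+\kappa^2/16.$$
If $q(p_v)<0$, they give $\gamma\langle w,y_u\rangle\ge0\ge q(p_u)+\kappa^2/16$. In both cases $u\in h$.

Following successors from any node of $G[h]$ therefore ends at a hub or at one of at most four exceptional nodes. The width is at most 6. □

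## C Omitted Proofs from Section 4

*Proof of Lemma 9.* For a tuple $\tau=(g_1,\dots,g_m)$, let $\mathcal F_\tau$ consist of the traces on $A$ of the adoption patterns arising from concepts served by $\tau$. Suppose $\mathcal F_\tau$ shatters $A'\subseteq A$. Then $A'\subseteq\bigcup_ig_i$.

If $|A'|>m\rho$, some $g_i$ contains more than $\rho$ nodes of $A'$. One of them, $u$, then reaches another, $v$, in $G[g_i]$. The same path lies in $G[h]$ for every $h$ served by $\tau$. So no member of $\mathcal F_\tau$ contains $u$ but not $v$, a contradiction.

Thus $\mathrm{VC}(\mathcal F_\tau)\le m\rho$. The union of the $J$ families $\mathcal F_\tau$ shatters $A$, and Lemma 3 applies. □

*Proof of Corollary 10.* Let $A$ be shattered, with $k=|A|\ge d_s$. For each nonempty trace $S$ on $A$, consider the concepts with that trace, and intersect one representative of each of their finitely many traces on $V$. The result is a concept that serves them all. The empty tuple serves the remaining concepts. Lemmas 2 and 9 give $k=O(\rho+d_s\log(ek/d_s))$, so $k=O(\rho+d_s)$. □

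*Proof of Theorem 8.* Let $A$ be shattered, let $k=|A|\ge1$, and let $\lambda$ be a positive integer. We may count single points as discs, since this adds no traces. We construct $O(k^3B2^\lambda)$ tuples of $O(1+B/\lambda)$ discs that serve all discs.

**Reduction to one parameter.** The empty tuple serves every disc that misses $A$. Given any other disc $h$, shrink it about its center until a position $p$ of $A\cap h$ reaches the boundary. Then shrink it toward $p$ until a second position $q\neq p$ of $A\cap h$ is on the boundary, or until it becomes the point $p$. A tuple that serves the resulting disc also serves $h$. Single points account for at most $k$ tuples. It remains to handle, for each of at most $k^2$ pairs $(p,q)$, the discs with $p$ and $q$ on their boundary.

Identify the plane with $\mathbb C$, and apply the Möbius map $\zeta=(z-p)/(z-q)$. It sends $\infty$ to 1. The discs in question become the halfplanes through 0 that miss 1, namely
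$$H_\theta=\{\zeta:\operatorname{Im}(e^{-i\theta}\zeta)\ge0\},\qquad 0<\theta<\pi .$$
Let $\Phi=2^{B+2}$. Every node at a position $z\notin\{p,q\}$ satisfies $1/\Phi\le|\zeta|\le\Phi$. Its argument is that of $(z-p)\overline{(z-q)}$, a nonzero Gaussian integer of modulus at most $\Phi^2$.

Call an angle in $[0,\pi]$ *critical* if, modulo $\pi$, it is 0 or the argument of such a node. Call it *$A$-critical* if, modulo $\pi$, it is 0 or the argument of such a node in $A$. Nonparallel integer vectors have determinant at least 1 in absolute value. Hence distinct critical angles differ by at least $\Phi^{-4}$.

**Rounding.** If $\theta$ is $A$-critical, we use the disc itself as a tuple. This happens for at most $k$ values of $\theta$.

Otherwise, since the trace on $V$ is constant between consecutive critical angles, we may assume that $\theta$ is critical or lies midway between two consecutive critical angles. Let $\theta_0$ be a nearest $A$-critical angle, and let $\alpha=|\theta-\theta_0|$. Then $\Phi^{-4}/2\le\alpha\le\pi/2$. Call a node *relevant* if it lies in $A$ and in the disc, and its position is neither $p$ nor $q$. Every relevant node has argument in $[\theta+\alpha,\theta+\pi-\alpha]$.

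Let $\eta$ be the integer power of two in $(2^{-\lambda-3}\alpha,\,2^{-\lambda-2}\alpha]$. Let $\theta'$ be a point of $\theta_0+\eta\mathbb Z$ nearest to $\theta$. There are at most $k+2$ choices of $\theta_0$, then $O(B)$ choices of $\eta$, and then $O(2^\lambda)$ choices of $\theta'$.

Put $Y(\zeta)=\operatorname{Im}(e^{-i\theta'}\zeta)$. This differs from $\operatorname{Im}(e^{-i\theta}\zeta)$ by at most $\eta|\zeta|$. Therefore
$$Y(\zeta)\ge\eta|\zeta|\ \Longrightarrow\ \zeta\in H_\theta. \tag{3}$$
Since $\sin\alpha\ge\alpha/2\ge2^{\lambda+1}\eta$, every relevant node satisfies
$$Y(\zeta)\ge(\sin\alpha-\eta)|\zeta|\ge2^\lambda\eta|\zeta|. \tag{4}$$

**Covering.** For $T>0$, consider the closed disc
$$C_T=\Big\{\zeta:\ Y(\zeta)\ge\frac\eta2\Big(T+\frac{|\zeta|^2}T\Big)\Big\}.$$
By the AM–GM inequality and (3), $C_T\subseteq H_\theta$. In particular $1\notin C_T$, so the preimage of $C_T$ is a disc contained in the preimage of $H_\theta$. By (4), $C_T$ contains every relevant node with $2^{-\lambda}\le|\zeta|/T\le2^\lambda$.

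Take the preimages of $C_T$ for $T=2^{\lambda j}$ with integer $|j|\le\lceil(B+2)/\lambda\rceil$, together with the points $p$ and $q$. This tuple serves our disc, and it depends only on $(p,q,\eta,\theta')$.

Lemma 9 now gives
$$k=O\big(\rho+\rho B/\lambda+\lambda+\log B+\log k\big).$$
Choosing $\lambda=\lceil\sqrt{\rho B}\,\rceil$ yields $k=O(\rho+\sqrt{\rho B})$. □

*Proof of Theorem 11.* Theorems 6 and 8 give the upper bound and the lower bound $\rho$. If $\rho>B$, then $\sqrt{\rho B}<\rho$ and we are done. So assume $\rho\le B$, and let $g=\lfloor(\rho-2)/2\rfloor\ge\rho/5$.

Use the scale network with $H_t=\{z:\langle\nu_t,z\rangle\ge0\}$, where $\nu_t=(t,1)$ for $t\in[N]$. Let $P$ be the set of nonzero integer points of norm at most $\Lambda=16N^2$, and let $p^*=(0,1)$. Let $M$ be the least power of two with $M^g\ge2\Lambda^2$.

**Selective pairs.** Let $w$ be any unit vector, and let $w^\perp$ be a unit vector perpendicular to it. Let $p^\pm$ be integer points nearest to $2w\pm13N^2w^\perp$. Then $p^\pm\in P$ and $\langle w,p^\pm\rangle\ge1$.

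If $H_t$ contains both points, then $|\langle\nu_t,w^\perp\rangle|\le3|\nu_t|/(13N^2)$. If this held for two indices $t\ne t'$, we would have
$$1\le|\det(\nu_t,\nu_{t'})|\le\frac{6|\nu_t||\nu_{t'}|}{13N^2}\le\frac{12}{13}.$$
So the pair is selective. Taking $w=\nu_t/|\nu_t|$ shows that $H_t$ contains a selective pair. By Lemma 15, the $k$ terminals are shattered.

**Width.** Consider a disc with radius $S$ and center $Rw$, where $R\ge0$ and $|w|=1$. It consists of the points $z$ with
$$|z|^2-2R\langle w,z\rangle\le S^2-R^2.$$
If it touches any index, let $i^-$ and $i^+$ be the least and greatest such indices. Then $R-S\le\Lambda r_{i^-}$ and $r_{i^+}\le R+S$.

Let $i^-+g\le i\le i^+-g$, and write $r=r_i$. The choice of $M$ gives $R-S\le r/2$ and $\Lambda^2r\le(R+S)/2$. So for $z=rp^\pm$,
$$|z|^2-2R\langle w,z\rangle\le\Lambda^2r^2-2Rr\le r(S-3R)/2.$$
If $S\ge R$, the right side is at most $r(S-R)\le S^2-R^2$. If $S<R$, it is at most $-r(R+S)/2\le S^2-R^2$. Hence the disc attaches $i$. At most $2g$ touched indices are unattached, and the width is at most $2g+2\le\rho$.

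**Size.** The network has $2^{O(k)}$ nodes. Its coordinates are integers of absolute value at most $\Lambda M^k=2^{O(k+k^2/\rho)}$. Since $\rho\le B$, we may take $k=\lfloor c\min(\log n,\sqrt{\rho B})\rfloor$ for a small absolute constant $c>0$. If this is 0, a network consisting of the generator alone has VC dimension 1, which suffices. □

## D Omitted Proofs from Section 5

Throughout this appendix, $K$ is scaled to have diameter 1.

*Proof of Theorem 12, part 1.* The lower bound is in Theorem 6. For the upper bound, there are constants $\beta,\gamma>0$, depending on $K$, with the following properties.

(i) For each $z\in K$, there is a vertex of $K$ such that all edge lines other than the two at that vertex are at distance more than $\beta$ from $z$. If no $\beta$ worked, compactness would give a set of edges that have a common point but no common vertex.

(ii) For each vertex of $K$ and each finite nonempty set $S'$ of diameter at most $\gamma$, translate $K$ so that both edge inequalities at that vertex hold on $S'$, each with equality at some point of $S'$. This translate contains $S'$. Indeed, $S'$ lies in the wedge at the translated vertex, within distance $O_K(\gamma)$ of its apex, and $K$ agrees with its wedge near each vertex.

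Let $A$ be shattered, with $k=|A|\ge3$, and let $h$ be a homothet. Let $S$ be the set of positions of $A\cap h$. If $S$ is empty, use the empty tuple. If $S$ is one point, use a fixed small homothet containing that position and no other.

Otherwise let $\sigma>0$ be the diameter of $S$. By a rule depending only on $S$, partition it into $O_K(1)$ nonempty parts of diameter at most $\gamma\beta\sigma$. Fix a part $S'$ and a point $z\in S'$. As $h$ has diameter at least $\sigma$, (i) gives a vertex of $h$ such that all edge lines of $h$ other than the two at that vertex are farther than $\beta\sigma$ from $z$.

Apply (ii) at this vertex, scaled by $\beta\sigma$. We obtain a homothet $g\supseteq S'$ of diameter $\beta\sigma$. It satisfies the two edge inequalities of $h$ at the chosen vertex, because its own corresponding inequalities are tight on $S'\subseteq h$. It satisfies the others because it lies within distance $\beta\sigma$ of $z$. So $g\subseteq h$.

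These homothets, one for each part, serve $h$. The tuple is determined by $S$ and by $O_K(1)$ choices of vertex, so Lemma 2 bounds the number of tuples by $O_K(k^3)$. Lemma 9 gives $k=O_K(\rho+\log k)$, and hence $k=O_K(\rho)$. □

*Proof of Theorem 12, part 2.* By Theorem 6, it suffices to prove the lower bound $\Omega_K(\log n)$ at width 4.

For a boundary point $z$ of $K$, let $\mathcal N(z)$ be the closed arc of inner unit normals at $z$. Since $K$ is bounded and contains a disc, there is $\tau>0$ such that all these arcs have length at most $\pi-3\tau$. Call $\nu$ *regular* if $\mathcal N(z)=\{\nu\}$ for some $z$.

A convex body is the intersection of its supporting halfplanes with regular normals (Rockafellar 1970, Theorem 18.8). As $K$ is not a polygon, it has infinitely many regular normals. No regular normal $\nu$ lies in the interior of an arc $\mathcal N(z)$, since $z$ would then be the only point of $K$ with normal $\nu$.

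**The network.** Choose distinct regular normals $u_1,\dots,u_{4N}$, in circular order, within an arc of length 1. Let $H_t=\{z:\langle u_{4t},z\rangle\ge0\}$. Add $O(1/\tau)$ unit vectors to the $u_j$ to get a set $W$ whose consecutive members are at most $\tau$ apart in angle. Use the scale network with
$$P=\{\pm\omega^\perp:\omega\in W\}\cup\{u_1\},\qquad p^*=u_1,$$
where $M$ is chosen below. It has $O_K(k2^k)$ nodes.

**Selective pairs.** For a boundary point $z$, let $\Gamma$ be the shortest closed arc with endpoints in $W$ whose interior contains $\mathcal N(z)$. Its length is less than $\pi$. Any $u_j$ in $\Gamma$ is an endpoint of $\Gamma$ or of $\mathcal N(z)$, so $\Gamma$ contains at most four of the $u_j$. If it contained two of the normals $u_{4t}$, it would contain the short arc between them, and hence at least five of the $u_j$. So it contains at most one $u_{4t}$.

Rotate each endpoint of $\Gamma$ by $\pi/2$ in the direction of the arc, obtaining $p,p'\in P$. A unit vector has nonnegative inner product with both exactly when it lies in $\Gamma$. Hence $(p,p')$ is selective. Both $p$ and $p'$ have positive inner product with all of $\mathcal N(z)$, so they point from $z$ into the interior of $K$.

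**Shattering.** Take $z$ with $\mathcal N(z)=\{u_{4t}\}$. The pair just constructed lies in $H_t$. The sets $\sigma(K-z)$ lie in $H_t$ and exhaust its interior as $\sigma\to\infty$. After a small translation in the direction $-u_{4t}$, a large enough one has the same trace on $V$ as $H_t$. By Lemma 15, the terminals are shattered.

**Width.** We claim there is $0<\eta\le1$ such that every $z\in K$ has a selective pair $(p,p')$ with
$$z+s(p+\xi)\in K\quad\text{and}\quad z+s(p'+\xi)\in K\qquad\text{whenever }0\le s\le\eta\text{ and }|\xi|\le\eta. \tag{5}$$
Indeed, for each $z\in K$ there are a selective pair and a number $s_z>0$ such that $z+s_zp$ and $z+s_zp'$ lie in the interior of $K$. (For interior $z$, any selective pair works.) This remains true under small changes to $z$, $p$ and $p'$. By convexity, membership in $K$ then extends to all $0\le s\le s_z$, as long as the base point lies in $K$. So (5) holds on a neighborhood of $z$ in $K$ for some $\eta_z>0$. A finite subcover gives a common $\eta$.

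Take $M=2/\eta$. Suppose a homothet $h$ touches $i^-$ and $i^+$, and let $i^-<i<i^+$. All points of $P$ are unit vectors. So $h$ has diameter at least $r_{i^+}-r_{i^-}\ge r_i/\eta$, and it contains a point $z$ with $|z|=r_{i^-}\le\eta r_i$. Apply (5), rescaled to $h$, with $s=r_i$ and $\xi=-z/r_i$. This gives $r_ip,\,r_ip'\in h$, so $h$ attaches $i$.

Only the least and greatest touched indices can be unattached, so the maximum width is at most 4. Since the network has $O_K(k2^k)$ nodes, we may take $k=\Omega(\log n)$ once $n$ is large enough in terms of $K$. For smaller $n$, the one-node network suffices. □
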